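# Worst-Case Growth of the Optimal ISS Constant for a Coupled ODE-PDE System With Time-Varying Coefficients, and an Exponential Gap for Backstepping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi, Zheng, Zhu and Zhang proved input-to-state stability (ISS) for a boundary-controlled ODE-heat system whose coefficients and stabilizing ODE gain have $i$-th derivatives bounded by $\alpha^{i+1}i!$. Their estimates give an ISS constant that is triply exponential in $\alpha^2$. This paper determines how far that constant can be lowered. Fix the decay rate and an overshoot bound $m\ge2$ for the stabilized ODE, and leave the Robin gain free. Then the best worst-case constant is $\exp(\Theta(\sqrt{\alpha\log\alpha}))$ as $\alpha\to\infty$. The lower bound holds for every controller, and the upper bound is attained by a sampled linear state feedback. Backstepping onto their target system cannot reach this value. On an explicit scalar plant whose optimal constant stays bounded, every admissible choice of the design parameters gives a disturbance gain of at least $e^{\delta\alpha}$, with $\delta>0$ absolute. For analytic and Gevrey coefficients with $\alpha$ and the Robin gain fixed, we also find the exact leading exponent of the worst-case loss caused by diffusion as the stabilization cost of the ODE grows.

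## 1 Introduction

### 1.1 Literature Review and Research Motivation

Backstepping controllers for an ODE actuated through a heat equation were introduced in [2] and extended to bidirectional coupling in [3]. For a single parabolic equation, time-varying coefficients can be treated under analytic or Gevrey assumptions [4,5], whereas the kernel equation may have no solution for merely smooth coefficients [6].

Recently, Bi, Zheng, Zhu and Zhang [1] allowed analytic time-varying coefficients in both subsystems and proved ISS with respect to four disturbances. Their constants contain the factor $e^{\bar k}$, where $\bar k$ bounds the backstepping kernel [1, Proposition 3.4 and Theorem 4.1]. Their estimate for $\bar k$ is doubly exponential in $\alpha^2$, where $\alpha$ is the analyticity parameter [1, Theorem 3.2]. It is natural to ask how much of this growth comes from the estimates, how much from the controller, and how much from the plant.

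The closest quantitative results concern time-invariant equations. Stabilization of the heat equation at rate $\mu$ with cost $e^{O(\sqrt\mu)}$ is obtained in [7,8], and linear quadratic theory is used for cost estimates in [9]. Building on flatness [10], Davron and Lissy [11] characterize the boundary outputs of the heat equation by a Fourier weight with exponential part $e^{\sqrt{|\omega|/2}}$. Approximate tracking is studied in [12]. For the class of [1], we know of no earlier lower bound and no better upper bound.

### 1.2 Challenges and Contributions

The first challenge is the controller design. Passing a frequency $\omega$ through the heat equation costs $e^{\sqrt{\omega/2}}$, and time-varying coefficients generate arbitrarily high frequencies. We prescribe the trace of the PDE only below a cutoff frequency. The rest of the trace is absorbed into the ODE state by repeated integration by parts, up to an exponentially small remainder.

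The second challenge is a lower bound for backstepping. The design contains two free functions of time, which might be tuned to cancel an oscillation of the plant. We eliminate both by a determinant identity between three closed-loop solutions.

There are three contributions. The plant classes are defined in Section 2.

1. On the class of [1], with fixed decay rate, fixed overshoot bound $m\ge2$ and free Robin gain, the logarithm of the optimal worst-case ISS constant lies between $0.7\sqrt{\alpha\log\alpha}$ and $17\sqrt{\alpha\log\alpha}$ for large $\alpha$ (Theorem 4.3(i)).
2. Fix $\alpha$, the Robin gain, the decay rate and a Gevrey order $\sigma\ge1$. Suppose that the ODE alone can be stabilized with state and input overshoot $g$. As $g\to\infty$, the optimal worst-case constant is
$$g\exp\Big((1+o(1))\sqrt{\alpha/2}\,(\sigma^{-1}\log g)^{\sigma/2}\Big)$$
(Theorem 4.3(ii)).
3. For large $\alpha$, the class of [1] contains a plant whose optimal constant is $O(1)$, but on which every controller of [1] with parameter $\alpha$ has disturbance gain at least $e^{\delta\alpha}$ (Theorem 5.1).

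Several tools are borrowed. The vectors $B_j$ below are the controllability columns of Silverman and Meadows [13], and stopping the integrations by parts at an optimal order follows Neishtadt [14]. Lemma 3.1 is a concrete case of the strip functional calculus [15], and Lemma 3.2 uses the classical $\bar\partial$ solution of a Cousin problem. The passage from open-loop controls to feedback is the standard linear quadratic argument.

### 1.3 Organization and Notation

Section 2 states the problem and Section 3 constructs the feedback. Section 4 proves the upper and lower bounds. Section 5 treats backstepping, and Section 6 concludes. Four technical lemmas are proved in the Appendix.

*Notation:* The space $\mathcal H=\mathbb R^N\times L^2(0,1)$ carries its Hilbert norm $\|\cdot\|$. A rate $\lambda\in(0,1]$ is fixed throughout. The letter $M$ denotes positive constants that depend only on $\lambda$ and may change from line to line, and $p\lesssim q$ means $p\le Mq$. In particular, no constant depends on $N$. Complex square roots have nonnegative real part.

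## 2 Problem Statement

For a plant $\Sigma=(A,B,C,c)$ and a Robin gain $l>0$, the system of [1] is
$$
\begin{aligned}
\dot X&=A(t)X+B(t)u(0,t)+D(t),\\
u_t&=u_{xx}+c(t)u+f(x,t),\qquad 0<x<1,\\
u_x(0,t)&=lu(0,t)+C(t)X+d_0(t),\\
u(1,t)&=U(t)+d_1(t).
\end{aligned}\tag{1}
$$
Write $z=(X,u)$ and $d=(D,f,d_0,d_1)$. Let $\|d\|_t$ be the sum of the supremum norms of the four disturbances up to time $t$. Controls are locally bounded, and solutions are the usual weak solutions, which are continuous in $\mathcal H$.

A causal controller has *ISS constant* $\mathcal N$ if all closed-loop solutions satisfy
$$\|z(t)\|\le\mathcal N\big(e^{-\lambda t}\|z(0)\|+\|d\|_t\big),\qquad t\ge0.\tag{2}$$
Its *disturbance gain* is the least $\mathcal N$ for which (2) holds when $z(0)=0$. Let $\mathcal N(\Sigma,l)$ be the infimum of the ISS constants of all causal controllers. Controllers may be nonlinear or dynamic, and they may use the coefficients on the whole half-line. All our lower bounds already hold for the disturbance gain.

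For $\alpha,\sigma\ge1$, consider the conditions
$$
\sup_t\|A^{(i)}\|\le\alpha^{i+1}(i!)^\sigma,\qquad
\sup_t|B^{(i)}|+\sup_t|C^{(i)}|+\sup_t|c^{(i)}|\le\alpha^{i+1}(i!)^\sigma\qquad(i\ge0).\tag{3}
$$
Given a gain $K(t)$, let $\Phi$ be the transition matrix of $F=A+BK$. We use two classes of plants, each containing all dimensions $N$.

- $\mathcal A(\alpha,m)$ consists of the plants that satisfy (3) with $\sigma=1$ and admit a gain with $\sup_t|K^{(i)}|\le\alpha^{i+1}i!$ for all $i$ and $\|\Phi(t,r)\|\le me^{-2\lambda(t-r)}$ for $t\ge r\ge0$.
- $\mathcal P_\sigma(\alpha,g)$ consists of the plants that satisfy (3) and admit a bounded measurable gain with
$$\|\Phi(t,r)\|+|K(t)\Phi(t,r)|\le ge^{-2\lambda(t-r)},\qquad t\ge r\ge0.\tag{4}$$

**Remark 1.** The class $\mathcal A(\alpha,m)$ expresses the hypotheses of [1], with the stability constants of $F$ made explicit. It is contained in $\mathcal P_1(\alpha,m(1+\alpha))$.

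**Lemma 2.1.** *Let $a\ge1$ bound $\|A\|,|B|,|C|,|c|$. Let $\kappa>0$ solve $\kappa^2(\kappa+l)=a^2$, and put $\rho=a+\kappa^2$ and $h=1/\rho$.*

*(i) If $U=0$ and $d=0$, then $\|z(t)\|\le e^{\rho(t-t_0)}\|z(t_0)\|$ for $t\ge t_0$.*

*(ii) If $0\le t-t_0\le h$, then $\|z(t)\|\lesssim\|z(t_0)\|+\|U\|_{L^\infty(t_0,t)}+\|d\|_t$.*

*Proof:* When $u(1)=0$, we have $\kappa u(0)^2\le\|u_x\|^2+\kappa^2\|u\|^2$. In case (i) this gives
$$\tfrac12\tfrac{d}{dt}\|z\|^2\le a\|z\|^2+\kappa^2\|u\|^2-(\kappa+l)u(0)^2+2a|X||u(0)|\le\rho\|z\|^2.$$
For (ii), let $v$ solve the PDE in (1) without the term $CX$, with $v(\cdot,t_0)=0$. By the maximum principle,
$$|v|\le e^{a(t-t_0)}\big(\sup|U+d_1|+(1-x)\sup|d_0|+(t-t_0)\sup|f|\big).$$
The pair $(X,u-v)$ solves (1) with $D+Bv(0,t)$ as its only input. Apply (i), Duhamel's formula and $ah\le1$. ∎

## 3 Controller Design

In this section the coefficients are smooth and bounded by $a\ge1$, and (4) holds for a bounded measurable $K$. Define
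$$B_0=B,\qquad B_{j+1}=\dot B_j-(A-cI)B_j,\qquad\beta_j=\sup_t|B_j|.\tag{5}$$
The design parameters are an integer $n\ge1$, a cutoff frequency $\Omega$ and a width $\nu$. With $\ell=l+\sqrt\Omega$, they must satisfy
$$16\rho\le\nu\le\Omega,\qquad n\le\Omega,\qquad
ag\,\frac{\beta_n}{\Omega^{n}}+\frac{a}{\ell\,\Omega}\sum_{j=0}^{n-1}\frac{\beta_j}{\Omega^j}\le\varepsilon_0.\tag{6}$$
The constant $\varepsilon_0>0$ depends only on $\lambda$ and is fixed in Proposition 3.4. Put
$$L=\sqrt{\Omega/2+2\nu\log\Omega},\qquad W=(ge^L)^{1+16\rho/\nu},$$
and let $\Pi$ denote any quantity of the form $(\Omega+l)^M$.

Given $t_0\ge0$ and $T>0$, let $\varpi$ be the continuous weight with $\varpi=1$ on $(-\infty,t_0]$, with $\dot\varpi/\varpi=-\nu/4$ on $(t_0,t_0+T)$, and with $\dot\varpi/\varpi=\lambda$ afterwards. Write $\|y\|_\varpi=\|\varpi y\|_{L^2}$, integrating also in $x$ when appropriate, and let $L^2_\varpi$ be the corresponding space. The constants below do not depend on $t_0$ or $T$.

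### 3.1 The Choice of a Holomorphic Filter

Extend $c$ by zero to $t<0$. Put $\partial_c=\partial_t-c(t)$ and $e_c(t)=\exp\int_0^tc$, so that $\partial_c=e_c\,\partial_t\,e_c^{-1}$. Let $S=\{s\in\mathbb C:|\operatorname{Re}s|<\nu\}$. For $p\in H^\infty(S)$ and $v\in C_c^\infty(\mathbb R)$, define
$$p(\partial_c)(e_cv)=e_c\,p(\partial_t)v,$$
where $p(\partial_t)$ is the Fourier multiplier with symbol $p(i\omega)$.

**Lemma 3.1.** *The operator $p(\partial_c)$ extends to $L^2_\varpi(\mathbb R)$ with norm $\lesssim\sup_S|p|$. If also $sp\in H^\infty(S)$, then $\partial_c\,p(\partial_c)=(sp)(\partial_c)$.*

The next lemma extends a high-frequency symbol to the whole strip, with a rapidly decaying error and a zero of order $n$ at the origin. Put $\Omega_1=\Omega+2\nu\log\Omega$ and $S_1=\{s\in S:|\operatorname{Im}s|>\Omega_1\}$.

**Lemma 3.2.** *There are a cutoff $\chi:S\to[0,1]$ supported in $S_1$, a function $E\in H^\infty(S)$, and a linear map $p\mapsto\tilde p$ from $H^\infty(S_1)$ to $H^\infty(S)$ such that, on $S$,*
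$$|\tilde p(s)|\lesssim\min\{1,|s|/\Omega\}^n\sup_{S_1}|p|,\qquad|\tilde p-\chi p|\lesssim|E|\sup_{S_1}|p|,\tag{7}$$
$$(1+|s|)\,e^{\operatorname{Re}\sqrt s}\,\big(|E|+1-\chi\big)\le\Pi e^L.\tag{8}$$

Both lemmas are proved in Appendix A.1.

### 3.2 PDE Trajectories With a Prescribed Low-Frequency Trace

**Proposition 3.3.** *Let $y,d_0,f\in L^2_\varpi$ be given for $t\in\mathbb R$, and put $R=\|y\|_\varpi+(\|d_0\|_\varpi+\|f\|_\varpi)/\ell$. There are $u,U,\eta$, linear in these data, such that*
$$\partial_cu=u_{xx}+f,\qquad u_x(0)=lu(0)+d_0,\qquad u(1)=U,\qquad u(0)=y+\partial_c^n\eta$$
*in the weak sense, and*
$$\|u\|_\varpi+\|u_x\|_\varpi+\|U\|_\varpi+\|\dot U\|_\varpi\le\Pi e^LR,\qquad\|\partial_c^j\eta\|_\varpi\lesssim\Omega^{j-n}R\quad(0\le j\le n).\tag{9}$$

*Proof:* The functions
$$\phi_0(x,s)=\frac{\sinh(x\sqrt s)}{\sqrt s},\qquad\phi(x,s)=\cosh(x\sqrt s)+l\phi_0(x,s)$$
are entire in $s$. Write $r=\sqrt s$. Since $|r-l|\le|r+l|$,
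$$\frac{|r+l|}{|r|}\sinh(x\operatorname{Re}r)\le|\phi(x,s)|\le\frac{|r+l|}{|r|}e^{x\operatorname{Re}r},\qquad|\phi_x(x,s)|\le|r+l|e^{x\operatorname{Re}r}.\tag{10}$$
On $S_1$ we have $\operatorname{Re}r\ge1$ and $|r+l|\ge\ell/\sqrt2$. Therefore
$$p_\xi(s):=\frac{\phi_0(1-\xi,s)}{\phi(1,s)}\qquad\text{satisfies}\qquad\sup_{S_1}|p_\xi|\lesssim\frac1\ell\quad(0\le\xi\le1).$$
The Robin-Dirichlet Green function is
$$G^0(x,\xi,s)=p_\xi(s)\phi(x,s)-\phi_0((x-\xi)_+,s)=\frac{\phi(\min\{x,\xi\},s)\,\phi_0(1-\max\{x,\xi\},s)}{\phi(1,s)}.$$
It vanishes at $x=1$, and (10) gives $|G^0|+|G^0_x|\lesssim1$ on $S_1$.

Let $\tilde1$ be the image of the constant function $1$ under Lemma 3.2. Define two symbols, holomorphic on $S$, by
$$H=(1-\tilde1)\phi(x,s),\qquad G=\tilde p_\xi\,\phi(x,s)-\phi_0((x-\xi)_+,s).$$
We have
$$G=\chi G^0+(\tilde p_\xi-\chi p_\xi)\phi-(1-\chi)\phi_0((x-\xi)_+,s).$$
By (7) and (8), the symbols $H,H_x,G,G_x$, as well as $sH$ and $sG$ at $x=1$, are therefore bounded by $\Pi e^L$. Set
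$$u(x)=H(x,\partial_c)y+\int_0^1G(x,\xi,\partial_c)f(\xi)\,d\xi-G(x,0,\partial_c)d_0,\qquad U=u(1),$$
$$\eta=-(s^{-n}\tilde1)(\partial_c)y+\int_0^1(s^{-n}\tilde p_\xi)(\partial_c)f(\xi)\,d\xi-(s^{-n}\tilde p_0)(\partial_c)d_0.$$

Suppose first that the data lie in $e_cC_c^\infty$. Divide by $e_c$ and take Fourier transforms in time. The formula for $u$ becomes the variation-of-constants formula for $s\hat u=\hat u_{xx}+\hat f$ with $\hat u_x(0)=l\hat u(0)+\hat d_0$. Evaluation at $x=0$ gives $u(0)=y+\partial_c^n\eta$.

By (7), $\sup_S|s^{j-n}\tilde p|\lesssim\Omega^{j-n}\sup_{S_1}|p|$ for $0\le j\le n$. Lemma 3.1 now yields (9). General data follow by density. For real data we take real parts. ∎

### 3.3 Derivation of the Feedback Law

We first solve the coupled system without prescribing its initial state.

**Proposition 3.4.** *For $(D,f)\in L^2_\varpi((t_0,\infty);\mathcal H)$ and $d_0=d_1=0$, system (1) has a solution $(z,U)$ on $[t_0,\infty)$, linear in $(D,f)$, with*
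$$\|z(t_0)\|+\|z\|_\varpi+\|U\|_\varpi+\|\dot U\|_\varpi\le W_0\|(D,f)\|_\varpi,\qquad W_0=\Pi ge^L.$$

*Proof:* Take trial functions $y,v\in L^2_\varpi(t_0,\infty)$, and extend $y,v,f$ by zero. Apply Proposition 3.3 with Robin datum $v$. On $[t_0,\infty)$ define $X=Y+Z$, where
$$Z=\sum_{j=0}^{n-1}(-1)^jB_j\,\partial_c^{\,n-1-j}\eta,\qquad\dot Y=FY+D+(-1)^nB_n\eta,\qquad Y(t_0)=0.$$
By (5), $(\partial_t-A)(B_j\psi)=B_{j+1}\psi+B_j\partial_c\psi$ for every scalar $\psi\in H^1_{\rm loc}$. The resulting sum telescopes:
$$\dot Z-AZ=B\partial_c^n\eta-(-1)^nB_n\eta.$$
Hence
$$\dot X=AX+B(KY+\partial_c^n\eta)+D.$$
It follows that $(X,u)$ solves (1) whenever $(y,v)$ is a fixed point of the affine map $(y,v)\mapsto(KY,CX)$.

Since $\varpi(t)\le e^{\lambda(t-r)}\varpi(r)$ for $t\ge r$, estimates (4) and (9) and Young's inequality give
$$\|Y\|_\varpi+\|KY\|_\varpi\lesssim g\big(\|D\|_\varpi+\beta_n\Omega^{-n}R\big),\qquad\|Z\|_\varpi\lesssim\frac R\Omega\sum_{j<n}\beta_j\Omega^{-j}.$$
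By (6), the map has Lipschitz constant at most $M\varepsilon_0$ in the norm $\|y\|_\varpi+\|v\|_\varpi/\ell$. Fix $\varepsilon_0\le1$ so that this is at most $1/2$. The fixed point is linear in $(D,f)$ and satisfies $R\lesssim ag\|(D,f)\|_\varpi$. This gives the required bounds for $X,u,u_x,U,\dot U$.

It remains to bound $z(t_0)$. Let $V=\{\psi\in H^1(0,1):\psi(1)=0\}$. The equations bound $\varpi X$ in $H^1(t_0,\infty)$, and $\varpi(u-xU)$ in $L^2(t_0,\infty;V)\cap H^1(t_0,\infty;V')$, by $\Pi ge^L\|(D,f)\|_\varpi$. The standard trace inequalities at $t=t_0$ finish the proof. ∎

**Proposition 3.5.** *For every $t_0\ge0$ and $z_0\in\mathcal H$, there is a control for which the undisturbed solution with $z(t_0)=z_0$ satisfies*
$$\int_{t_0}^\infty e^{2\lambda(t-t_0)}\big(\|z\|^2+U^2+\dot U^2\big)\,dt\le(\Pi W)^2\|z_0\|^2.$$

*Proof:* Choose $T$ by $e^{(\nu/4-\rho)T}=2e^2\sqrt\rho\,W_0$. Let $z^0$ be the uncontrolled solution starting from $z_*\in\mathcal H$ at time $t_0$. Let $\vartheta$ equal $1$ up to $t_0+T$, decrease linearly to $0$ at $t_0+T+h$, and vanish afterwards.

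Then $\vartheta z^0$ solves (1) with $U=0$ and $(D,f)=\dot\vartheta z^0$. By Lemma 2.1(i),
$$\|\dot\vartheta z^0\|_\varpi\le e^2\sqrt\rho\,e^{-(\nu/4-\rho)T}\|z_*\|=\frac{\|z_*\|}{2W_0}.$$
Let $(z^1,U)$ be given by Proposition 3.4 for the source $-\dot\vartheta z^0$. The sum $z=\vartheta z^0+z^1$ is an undisturbed solution with initial state $z_*+z^1(t_0)$. The linear map $z_*\mapsto z^1(t_0)$ has norm at most $1/2$. We can thus arrange $z(t_0)=z_0$ with $\|z_*\|\le2\|z_0\|$.

Finally, $e^{\lambda(t-t_0)}\le e^{(\nu/4+\lambda)T}\varpi(t)$. Together with Lemma 2.1(i) for $\vartheta z^0$, this bounds the square root of the integral by $Me^{(\nu/4+\lambda)T}\|z_0\|$. The claim follows because
$$\frac{\nu/4+\lambda}{\nu/4-\rho}\le1+\frac{16\rho}\nu\le2.\qquad∎$$

Put $t_k=kh$ and $I_k=(t_k,t_{k+1})$. Among undisturbed solutions with given $z(t_k)$ and piecewise $H^1$ control, minimize
$$J_k=\sum_{j\ge k}e^{2\lambda(t_j-t_k)}\big(\|z(t_j)\|^2+\|U\|^2_{H^1(I_j)}\big).$$
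Apply Lemma 2.1(ii) on $(t,t_{j+1})$, average over $t\in I_j$, and use $\|U\|_{L^\infty(I_j)}^2\lesssim\rho\|U\|^2_{H^1(I_j)}$. This gives
$$\|z(t_{j+1})\|^2\lesssim\rho\int_{I_j}\big(\|z\|^2+U^2+\dot U^2\big)\,dt.$$
By Proposition 3.5,
$$\inf J_k\le(\Pi W)^2\|z(t_k)\|^2.\tag{11}$$

The admissible sequences $(z(t_j),U|_{I_j})_{j\ge k}$ of finite cost form a Hilbert space with norm $J_k^{1/2}$. The minimizer therefore exists, is unique, and is a bounded linear function of $z(t_k)$. We apply its first piece on $I_k$. By the Riesz theorem, this feedback law has the form
$$U(t)=\Gamma_0(t)X(t_k)+\int_0^1\Gamma_1(x,t)u(x,t_k)\,dx,\qquad t_k\le t<t_{k+1}.\tag{12}$$

## 4 ISS Assessment of the Closed-Loop System

### 4.1 Estimate for the Sampled Feedback

**Theorem 4.1.** *Let the coefficients be smooth and bounded by $a\ge1$, and assume (4) and (6). Then the feedback (12) has ISS constant at most*
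$$(\Omega+l)^M\Big(g\,e^{\sqrt{\Omega/2+2\nu\log\Omega}}\Big)^{1+16\rho/\nu}.$$

*Proof:* The tail of a minimizer of $J_k$ minimizes $J_{k+1}$. Hence the undisturbed closed-loop solution $\Psi(t,t_k)z(t_k)$ is the minimizer of $J_k$. By (11) and Lemma 2.1(ii),
$$\|\Psi(t,t_k)\|\le\Pi We^{-\lambda(t-t_k)},\qquad t\ge t_k.$$
Let $e_k$ solve (1) on $[t_k,t_{k+1}]$ with the given disturbances, $U=0$ and $e_k(t_k)=0$. Lemma 2.1(ii) gives $\|e_k(t)\|\lesssim\|d\|_t$. By linearity, for $t\in[t_j,t_{j+1}]$,
$$z(t)=\Psi(t,0)z(0)+\sum_{k=1}^j\Psi(t,t_k)e_{k-1}(t_k)+e_j(t).$$
Since $\sum_{k\le j}e^{-\lambda(t-t_k)}\lesssim\rho$, estimate (2) holds with $\mathcal N=\Pi W$. ∎

### 4.2 Lower Bound for Arbitrary Controllers

**Proposition 4.2.** *Let $N=1$, $A=1$, $B=b\cos\omega t$ and $C=c=0$, where $b>0$ and $\omega\ge8$. For every $l>0$, every controller has disturbance gain at least*
$$M^{-1}b^{-1}\omega^{-1/4}e^{\sqrt{\omega/2}}.$$

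*Proof:* Take $z(0)=0$, $D\equiv1$ and no other disturbance, and suppose that $\sup_t\|z(t)\|\le\mathcal N$. Write $y=u(0,\cdot)$. For $\psi\in C^2[0,1]$ with $\psi(1)=\psi'(1)=0$,
$$\frac d{dt}\int_0^1u\psi\,dx=\int_0^1u\psi''\,dx+\big(\psi'(0)-l\psi(0)\big)y.\tag{13}$$
Since $X$ is bounded, integrating $\frac d{dt}(e^{-t}X)$ gives the improper integral identity
$$\int_0^\infty e^{-t}B(t)y(t)\,dt=-1.\tag{14}$$

Let $s=1+i\omega$ and $\phi=\phi(\cdot,s)$. In (13), choose $\psi$ with $\psi''-s\psi=\overline\phi$. Green's identity gives $\psi'(0)-l\psi(0)=-\|\phi\|^2$. Multiplying (13) by $e^{-st}$ and integrating, we obtain
$$\|\phi\|^2\Big|\int_0^\infty e^{-st}y\,dt\Big|=\Big|\int_0^\infty e^{-st}\int_0^1u\overline\phi\,dx\,dt\Big|\le\mathcal N\|\phi\|.$$
By (14), the integral on the left has real part $-1/b$. Thus $\mathcal N\ge\|\phi\|/b$. Finally, (10) gives $|\phi(x,s)|\ge\sinh(x\sqrt{\omega/2})$, and the claim follows by integration in $x$. ∎

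### 4.3 The Optimal Worst-Case Constants

The following estimate is proved in Appendix A.2.

**Lemma 4.1.** *Under (3), $\beta_j\le(j+1)^2\alpha^{j+1}(j!)^\sigma$ for all $j\ge0$.*

**Theorem 4.3.** *(i) Fix $m\ge2$. For all sufficiently large $\alpha$,*
$$e^{0.7\sqrt{\alpha\log\alpha}}\le\sup_{\Sigma\in\mathcal A(\alpha,m)}\ \inf_{l>0}\ \mathcal N(\Sigma,l)\le e^{17\sqrt{\alpha\log\alpha}}.$$
*The upper bound is achieved by (12) with $l=\alpha$.*

*(ii) Fix $\alpha\ge1$, $\sigma\ge1$ and $l>0$. As $g\to\infty$,*
$$\sup_{\Sigma\in\mathcal P_\sigma(\alpha,g)}\mathcal N(\Sigma,l)=g\exp\bigg((1+o(1))\sqrt{\frac\alpha2}\,\Big(\frac{\log g}\sigma\Big)^{\sigma/2}\bigg).$$

*Proof:* **Step 1: Upper bounds.** Take $a=\alpha$ and $\Omega=\alpha n^\sigma$. For $1\le j\le n$,
$$j!/n^j\le\min\{1,\ e\sqrt j\,e^{-j}\}.$$
By Lemma 4.1, the left side of the last condition in (6) is at most
$$\alpha^2g\,(n+1)^2\big(e\sqrt n\,e^{-n}\big)^\sigma+\frac{M\alpha^2}{\ell\,\Omega}.\tag{15}$$

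For (i), take $g=m(1+\alpha)$, $l=\alpha$, $n=\lceil4\log\alpha\rceil$ and $\nu=32\alpha$. Then $\rho\le2\alpha$ and (15) tends to zero, so (6) holds for large $\alpha$. Moreover, $L^2=(66+o(1))\alpha\log\alpha$. Theorem 4.1 gives
$$\log\mathcal N(\Sigma,\alpha)\le\big(2\sqrt{66}+o(1)\big)\sqrt{\alpha\log\alpha},$$
and $2\sqrt{66}<17$.

For (ii), take $n=\lceil\sigma^{-1}\log g+4\log\log g\rceil$ and $\nu=\Omega^{3/4}$. Now $\rho$ is fixed and (15) again tends to zero, so (6) holds for large $g$. We have $L=(1+o(1))\sqrt{\Omega/2}$ and $(\log g)/\nu=O(n^{1/4})=o(L)$. Theorem 4.1 gives
$$\log\mathcal N(\Sigma,l)\le\log g+(1+o(1))\sqrt{\Omega/2},$$
which is the stated upper bound.

**Step 2: Lower bounds.** For the plant of Proposition 4.2, take $K=-(6/b)\cos\omega t$. Then $F=-2-3\cos2\omega t$, so $|\Phi(t,r)|\le2e^{-2(t-r)}$. Also, since $x^i/i!\le e^x$ for $x\ge0$,
$$\omega^i\le\alpha^i(i!)^\sigma\exp\big(\sigma(\omega/\alpha)^{1/\sigma}\big).\tag{16}$$
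Consequently, for large $\alpha$ and large $g$ respectively:

- with $b=1$ and $\omega=\alpha\log(\alpha/6)$, the plant belongs to $\mathcal A(\alpha,2)$;
- with $b=14/g$ and $\omega=\alpha(\sigma^{-1}\log(\alpha/b))^\sigma$, it belongs to $\mathcal P_\sigma(\alpha,g)$.

Proposition 4.2 gives both lower bounds, using $1/\sqrt2>0.7$ in (i). ∎

**Remark 2.** In part (ii), the optimal constant is $g^{1+o(1)}$ for $\sigma<2$. It is $g^{1+\sqrt{\alpha/8}+o(1)}$ for $\sigma=2$, and it exceeds every power of $g$ for $\sigma>2$. Even for analytic coefficients, it is not $O(g)$.

## 5 A Plant on Which Backstepping Is Exponentially Suboptimal

We use only one consequence of the design in [1]. Call a controller a *backstepping controller with parameter $\alpha$* if there are smooth functions $K,\mu$ with the following properties.

- They satisfy $|K|,|\mu|\le\alpha$ and $|\dot K|\le\alpha^2$, and $A+BK$ is uniformly exponentially stable.
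- If $z(0)=0$ and the disturbances are smooth and vanish for $t\ge t_1$, then for $t>t_1$,
$$u(0,t)=K(t)X(t)+w(0,t),\tag{17}$$
where $w\in C([t_1,\infty);L^2(0,1))$ solves
$$w_t=w_{xx}-\mu(t)w,\qquad w_x(0,t)=lw(0,t),\qquad w(1,t)=0.$$

The composite controller of [1] has these properties for every admissible $K,\mu,l$. Indeed, (17) is its transformation evaluated at $x=0$, and the equation for $w$ is its undisturbed target system [1, Proposition 3.3].

The proof needs two auxiliary results. The first is proved in Appendix A.3. The second follows from [16, estimate (1.4) and Theorem 2.1] by reversing time.

**Lemma 5.1.** *Let $0<t\le1$. Suppose that $v_t=v_{xx}$ on $(0,1)\times(0,t]$, that $v_x(0,\cdot)=lv(0,\cdot)$ and $v(\cdot,0)=0$, and that $\|v(\cdot,r)\|\le V_0$ for $r\le t$. Then, uniformly in $l>0$ and $j\ge0$ (with $0^0=1$),*
$$|\partial_t^jv(0,t)|\lesssim V_0\,(120j^2)^j\,e^{-1/(60t)}.$$

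**Lemma 5.2** ([16])**.** *If $s_1>0$, $s_{j+1}-s_j\ge\pi/2$ and $0<T\le1$, then $(e^{-s_j^2t})_{j\ge1}$ has a biorthogonal family in $L^2(0,T)$ whose $j$-th member has norm at most $e^{M(s_j+1/T)}$, with $M$ absolute.*

**Theorem 5.1.** *There is an absolute constant $\delta>0$ such that, for all sufficiently large $\alpha$, the scalar plant*
$$A=1,\qquad B(t)=1+e^{-\delta\alpha}\sin(\delta\alpha^2t),\qquad C=c=0$$
*belongs to $\mathcal A(\alpha,1)$ and has the following properties.*

*(i) With $l=1$, the feedback (12) has an ISS constant bounded independently of $\alpha$.*

*(ii) For every $l>0$, every backstepping controller with parameter $\alpha$ has disturbance gain at least $e^{\delta\alpha}$.*

*Proof:* For large $\alpha$, the gain $K=-6$ gives $F\le-2$. Together with (16), this shows that the plant belongs to $\mathcal A(\alpha,1)$. For (i), apply Theorem 4.1 with $a=2$, $g=7$, $n=1$, $\beta_1\le3$, and $\Omega=\nu$ a sufficiently large constant.

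For (ii), put
$$\gamma=\delta\alpha,\qquad\omega=\delta\alpha^2,\qquad T=\frac1{1000\gamma},\qquad k=\lceil\delta^{3/4}\alpha\rceil.$$
In this proof the constants $M$ are absolute, and in particular independent of $\delta$. We first take $\delta$ small and then $\alpha$ large, so every fixed power of $\alpha$ is at most $e^\gamma$. Suppose that the disturbance gain is at most $e^\gamma$.

**Step 1: Bound on $l$.** Take $D\equiv1$ as the only disturbance, so that (13) and (14) hold. With $\psi=(1-x)^2$, identity (13) reads
$$(2+l)y=2\int_0^1u\,dx-\frac d{dt}\int_0^1u\psi\,dx.$$
Insert this into (14) and integrate by parts. Since $|B|,|\dot B|\le2$, we get $2+l\le Me^\gamma$.

**Step 2: Three closed-loop solutions.** Stability of $1+BK$ implies $|K(t_*)|\ge1/2$ for some $t_*\ge1$. Shift the origin of time so that $t_*=2T$. Choose a smooth $\vartheta$ that equals $0$ for $t\le-T$ and $1$ for $t\ge0$, with $0\le\dot\vartheta\le2/T$. The functions
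$$v_1=0,\qquad v_2=1+lx,\qquad v_3=t(1+lx)+\frac{x^2}2+\frac{lx^3}6$$
satisfy the heat equation and the homogeneous Robin condition. Let $(X_i,u_i)$ be the closed-loop solution that starts at rest and is driven by
$$f_i=\dot\vartheta v_i,\qquad D_1=e^t\dot\vartheta,\qquad D_2=D_3=0,\qquad d_0=d_1=0.$$

The difference $u_i-\vartheta v_i$ solves the homogeneous heat equation with the Robin condition and vanishes at time $-T$. By Step 1 and the assumed gain, its $L^2$ norm is at most $e^{3\gamma}$ on $[-T,3T]$. Lemma 5.1 gives, on this interval,
$$\big|\partial_t^j(u_i-\vartheta v_i)(0,t)\big|\le Me^{-\gamma}(120j^2)^j.\tag{18}$$

Let $w_i$ be as in (17), and put $\tau(t)=t+\int_0^t\mu$. On $(0,3T]$, define three vectors in $\mathbb R^3$ by
$$\mathbf x=e^{-t}(X_i)_i,\qquad\mathbf y=e^{-t}(u_i(0,t))_i,\qquad\mathbf w=e^{\int_0^t\mu}(w_i(0,t))_i.$$
They satisfy
$$\dot{\mathbf x}=B\mathbf y,\qquad\mathbf w=e^{\tau}(\mathbf y-K\mathbf x).\tag{19}$$
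By (18), as $\alpha\to\infty$, the vectors $\mathbf x,\mathbf y,\dot{\mathbf y}$ tend uniformly to $(1,0,0)$, $(0,1,0)$ and $(0,-1,1)$. Hence
$$\Delta:=\det(\mathbf x,\mathbf y,\dot{\mathbf y})\ge\tfrac12.$$

**Step 3: Derivative bounds.** We claim that
$$|\mathbf y^{(j)}|+|\mathbf w^{(j)}|\le e^{M\gamma}(Mk^2)^j\qquad\text{on }[T,3T],\quad0\le j\le2k.\tag{20}$$
For $\mathbf y$, this follows from (18). For $\mathbf w$, expansion in the Robin-Dirichlet eigenfunctions gives
$$\mathbf w(t)=\sum_{j\ge1}\mathbf a_je^{-s_j^2t},\qquad(j-\tfrac12)\pi\le s_j<j\pi,$$
with convergence in $L^2(0,T)$. Since $\alpha T$ does not depend on $\alpha$, (19) gives $|\mathbf w|\le e^\gamma$ on $(0,3T]$.

Lemma 5.2 then yields $|\mathbf a_j|\le e^{M\gamma+Ms_j}$. Summing the series, we find $|\mathbf w(t)|\le e^{M\gamma}$ for all complex $t$ with $\operatorname{Re}t\ge T/2$. By Cauchy's inequalities, $|\mathbf w^{(j)}|\le e^{M\gamma}j!\,(2/T)^j$ on $[T,3T]$. As $\gamma\le k$, this proves (20).

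**Step 4: Elimination of $K$ and $\mu$.** Put $\varkappa=Ke^\tau$ and $q=\varkappa^2\Delta$. By (19),
$$\mathbf n:=\mathbf y\times\mathbf w=\varkappa\,\mathbf x\times\mathbf y,\qquad\dot{\mathbf n}=\dot\varkappa\,\mathbf x\times\mathbf y+\varkappa\,\mathbf x\times\dot{\mathbf y}.$$
Therefore
$$\mathbf p:=\mathbf n\times\dot{\mathbf n}=q\mathbf x,\qquad\dot{\mathbf p}=\dot q\mathbf x+qB\mathbf y.$$
It follows that
$$P_0:=\det(\mathbf p,\mathbf y,\dot{\mathbf y})=q\Delta,\qquad P_1:=\det(\dot{\mathbf p},\mathbf y,\dot{\mathbf y})=\dot q\Delta,\qquad P_2:=\det(\mathbf p,\dot{\mathbf p},\dot{\mathbf y})=qBP_0.$$
Now $P_0\dot P_2-\dot P_0P_2=P_0^2(\dot qB+q\dot B)$ and $P_1P_2=P_0^2\dot qB$. Subtracting gives
$$P:=P_0\dot P_2-\dot P_0P_2-P_1P_2=\varkappa^6\Delta^5\dot B.\tag{21}$$
By its definition, $P$ is a fixed polynomial in $\mathbf y$, $\mathbf w$ and their derivatives of order at most three. Leibniz's formula and (20) give
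$$\sup_{[T,3T]}|P^{(k)}|\le e^{M\gamma}(Mk^2)^k.\tag{22}$$

**Step 5: Counting zeros.** On the interval $|t-2T|\le1/(4\alpha^2)$, we have $|K|\ge1/4$, and hence $|\varkappa|\ge e^{-\gamma}$. The phase of $\dot B$ varies by $\delta/2$ on this interval. It therefore contains a point $t'$ with $|\dot B(t')|\ge e^{-\gamma}\omega\delta/8$. By (21),
$$|P(t')|\ge e^{-8\gamma}.$$

Identity (21) also shows that $P$ vanishes at every zero of $\dot B$. There are $k$ such zeros within distance $k\pi/\omega$ of $t'$. They lie in $[T,3T]$ for small $\delta$, because $k/(\omega T)\le M\delta^{3/4}$. The remainder formula for interpolation at these zeros, together with (22), gives
$$|P(t')|\le\frac{(k\pi/\omega)^k}{k!}\sup_{[T,3T]}|P^{(k)}|\le e^{M\gamma}\Big(\frac{Mk^2}\omega\Big)^k\le e^{M\gamma}(M\sqrt\delta)^k.$$
For small $\delta$, the last expression is at most $e^{M\gamma-k}$. Comparing the two bounds gives $k\le M\gamma$, and thus $\delta^{-1/4}\le M$. This is false for a sufficiently small absolute $\delta$. ∎

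**Remark 3.** By Theorems 4.3(i) and 5.1, no refinement of the Lyapunov analysis or of the kernel estimates can bring the controller of [1] down to the optimal worst-case constant. The obstruction is the exact relation (17).

## 6 Conclusions

For fixed stability constants of the ODE and a free Robin gain, the triply exponential ISS constant of [1] can be lowered to $\exp(\Theta(\sqrt{\alpha\log\alpha}))$, and no controller does better in the worst case. The composite backstepping design itself cannot go below $e^{\delta\alpha}$. For fixed $\alpha$ and $l$ and a large ODE cost $g$, the worst-case loss caused by diffusion has been found with its exact leading exponent.

The constants $0.7$ and $17$ in Theorem 4.3(i) do not match. The feedback (12) is sampled, uses the future values of the coefficients, and is defined by a minimization. We have not shown that a memoryless continuous-time law attains the same bound.

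## Appendix

### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1:* For $v\in C_c^\infty(\mathbb R)$ and $|\tau|<\nu$, shifting the line of integration and applying Plancherel's theorem gives
$$\|e^{\tau t}p(\partial_t)v\|_{L^2}\le\sup_S|p|\,\|e^{\tau t}v\|_{L^2}.$$
Let $\mathbf 1_j$ be the indicator of $[j/\nu,(j+1)/\nu)$. Letting $\tau\to\pm\nu$, we obtain
$$\|\mathbf 1_jp(\partial_t)\mathbf 1_k\|_{L^2\to L^2}\le e^{1-|j-k|}\sup_S|p|.$$
The logarithmic derivative of $\varpi e_c$ is at most $\nu/2$ in modulus. This weight thus changes by a factor of at most $e^{(|j-k|+1)/2}$ between the two intervals. Young's inequality for sequences proves the norm bound.

The identity $\partial_c\,p(\partial_c)=(sp)(\partial_c)$ holds on the dense set $e_cC_c^\infty$. It extends to $L^2_\varpi$ because $\partial_c$ is closed. ∎

*Proof of Lemma 3.2:* **Step 1: Two holomorphic functions.** On $S$,
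$$\operatorname{Re}\cos(s/\nu)\ge\tfrac12\cosh(\operatorname{Im}s/\nu).$$
Define
$$\zeta=\Omega^{-1}e^{-\Omega/\nu}\big(\cos(s/\nu)-1\big),\qquad Q=\frac\zeta{1+\zeta},\qquad E=\exp\big(-e^{-\Omega_1/\nu}\cos(s/\nu)\big).$$
Since $\operatorname{Re}\zeta\ge-1/2$, we have $|Q|\le\min\{1,2|\zeta|\}$. For $|s|\le\Omega$, we also have $|\zeta|\le|s|/(\nu\Omega)$. Hence
$$|Q|\le\min\{1,|s|/\Omega\}\qquad\text{on }S.$$
On $S_1$ we have $|\zeta|\ge\Omega/4-1\ge n/8$, so $|Q|^{-n}\le(1+8/n)^n\le e^8$. Furthermore,
$$|E|\le\exp\big(-\tfrac14e^{(|\operatorname{Im}s|-\Omega_1)/\nu}\big)\quad\text{on }S,\qquad|E|\ge e^{-e}\quad\text{if }|\operatorname{Im}s|\le\Omega_1+\nu.$$

**Step 2: Extension of the symbol.** Let $\chi$ be a smooth function of $|\operatorname{Im}s|$ with values in $[0,1]$. Take it equal to $0$ below $\Omega_1+\nu/3$ and to $1$ above $\Omega_1+2\nu/3$, with $|\nabla\chi|\lesssim1/\nu$. Set
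$$\tilde p(s)=\chi(s)p(s)-\frac{Q(s)^nE(s)}\pi\iint_{S_1}\frac{p\,\bar\partial\chi}{Q^nE}(s')\,\frac{d^2s'}{s-s'},$$
where $d^2s'$ is area measure. Since $1/(\pi s)$ is a fundamental solution of $\bar\partial$, the function $\tilde p$ is holomorphic on $S$.

The density $p\,\bar\partial\chi/(Q^nE)$ is $\lesssim\nu^{-1}\sup_{S_1}|p|$ in modulus, and it is supported on two rectangles of diameter $\lesssim\nu$. The integral is therefore $\lesssim\sup_{S_1}|p|$, uniformly in $s$. Together with Step 1, this proves (7).

**Step 3: Growth.** On $S$,
$$\operatorname{Re}\sqrt s\le\sqrt{(|\operatorname{Im}s|+2\nu)/2}.$$
Put $\Omega_2=\Omega+3\nu\log\Omega$, and recall that $\Omega\ge16$. If $|\operatorname{Im}s|\le\Omega_2$, then $\operatorname{Re}\sqrt s\le L$ and $|s|\lesssim\Omega^2$. If $|\operatorname{Im}s|=\Omega_2+\nu\tau$ with $\tau\ge0$, then $\chi=1$ and
$$|E|\le e^{-\Omega e^\tau/4},\qquad\operatorname{Re}\sqrt s\le L+\sqrt{\nu\tau/2}\le L+\Omega e^\tau/8,\qquad|s|\lesssim\Omega^2(1+\tau).$$
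Both cases give (8). ∎

### A.2 Proof of Lemma 4.1

We show by induction on $j$ that, for all $i\ge0$,
$$\sup_t|B_j^{(i)}|\le\binom{j+2}2\alpha^{i+j+1}\big((i+j)!\big)^\sigma.$$
The case $j=0$ is (3). The induction uses the same factorial identity as [1]:
$$\sum_{k=0}^i\binom ik(i-k)!\,(k+j)!=\frac{(i+j+1)!}{j+1}.$$
Since $(i-k)!\,(k+j)!\le(i+j+1)!$, Leibniz's formula applied to (5) gives
$$\sup_t|B_{j+1}^{(i)}|\le\binom{j+2}2\alpha^{i+j+2}\big((i+j+1)!\big)^\sigma\Big(1+\frac2{j+1}\Big).$$
This is the claim for $j+1$. Taking $i=0$ and using $\binom{j+2}2\le(j+1)^2$ proves the lemma. ∎

### A.3 Proof of Lemma 5.1

The Robin heat kernel of the half-line, evaluated between the points $0$ and $x$, is
$$\mathcal R(x,t)=\int_0^\infty e^{-l\xi}\,\frac{x+\xi}{2\sqrt\pi\,t^{3/2}}\,e^{-(x+\xi)^2/(4t)}\,d\xi.$$
Its Laplace transform is $e^{-x\sqrt s}/(l+\sqrt s)$. Let $\chi_0$ be a fixed smooth cutoff that equals $1$ on $[0,1/2]$ and vanishes near $x=1$. Duhamel's formula for $\chi_0v$, followed by an integration by parts in $x$, gives
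$$v(0,t)=\int_0^t\!\!\int_{1/2}^1v(x,r)\big(\chi_0''\mathcal R+2\chi_0'\mathcal R_x\big)(x,t-r)\,dx\,dr.$$

Let $0<t'\le1$ and $x\in[1/2,1]$. On the complex disc $|\tau-t'|\le t'/2$, we have $\operatorname{Re}(1/\tau)\ge2/(3t')$. Hence, uniformly in $l$,
$$|\mathcal R(x,\tau)|+|\mathcal R_x(x,\tau)|\lesssim e^{-1/(30t')}.$$
By Cauchy's inequalities, the $j$-th time derivatives of both kernels at $t'$ are bounded by an absolute constant times
$$j!\,(2/t')^je^{-1/(30t')}\le(120j^2)^je^{-1/(60t')}.$$
They all vanish as $t'\to0$, so we may differentiate the representation of $v(0,t)$ under the integral. This proves the lemma. ∎
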